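# The Exact Value of Load-Awareness in Opportunistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic bandit, each reward is multiplied by a load that is seen before the pull. Wu, Guo and Liu showed that exploring under low load reduces regret. We determine how far this idea can go by comparing the best load-aware policy with the best load-blind policy, for any number of arms with independent priors. Under a geometric horizon, the supremum of their reward ratio is exactly $1+\kappa<2$, where $\kappa$ is the mean excess of the normalized load over its forecast future average. This holds for every load process with constant mean and every level of foresight. We also prove a regret lower bound for all load-aware policies, which is tight for i.i.d. binary-valued or log-concave loads. One family of bandits with Dirac rewards is extremal for both results. Under a fixed horizon, load-awareness at most doubles the reward, and no constant below the golden ratio is valid.

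## 1. Introduction

Existing analyses of opportunistic bandits bound the regret of particular algorithms (Wu et al., 2018; Guo et al., 2019). For example, AdaUCB has $O(1)$ regret when some slots carry no load, while UCB has $O(\log T)$ regret. These bounds fix the arms and let $T$ grow, so the saving is a vanishing share of the total reward. They leave open how much the load is worth when learning takes up much of the horizon.

**Motivating scenario 1: persistent prices.** A producer tests treatments when the price is low. But a low price today may predict low prices later, so that cheap information is also less valuable. How much gain remains?

**Motivating scenario 2: many configurations.** An operator has more network configurations than it can test. Can it bound the benefit of load-aware exploration from the traffic statistics alone?

**The value of load-awareness.** We answer both questions by comparing the optimal Bayesian rewards with and without access to the load. Their difference is the regret that load-awareness saves. The resulting limits apply to AdaUCB and to every possible improvement of it.

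This question differs from earlier work on free observations and free exploration (Degenne et al., 2018; Gur & Momeni, 2019; Hou et al., 2026), which bounds regret in terms of the gaps and the horizon. It is closer to a prophet inequality. Hill (1983) found the region $y\le 2x-x^2$ for independent variables in $[0,1]$. Alijani et al. (2020) found the tight ratio $2-1/\mu$ for i.i.d. offers and a geometric horizon of mean $\mu$. Both expressions reappear as extreme cases of our bounds. Here, however, arms are learned gradually and in any order, and the load is a general process.

The closest bandit results are the following. Goel et al. (2009) relate pure exploration to the Gittins policy within constant factors; see also Guha & Munagala (2013) and Guha (2026). Frazier et al. (2014) tightly compare the optimal rewards at two discount factors, and Han et al. (2015) use this for agents with heterogeneous costs of exploring. These results give neither the best constant for our comparison nor its dependence on the load. Our extremal family is a bounded version of the "diamonds in the rough" of Frazier et al.

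**Contributions.** To our knowledge, these are the first sharp limits on the benefit of load-awareness.

- Theorem 1 gives the exact worst-case reward ratio for every load process with constant mean.
- Theorem 2 lower-bounds the load-aware regret in terms of the load-blind optimum. It is tight at every value of that optimum for all the i.i.d. loads simulated by Wu et al.
- Theorem 3 proves a factor of two for fixed horizons. We do not determine the best constant there: it lies in $[1.618,2]$.

## 2. System Model

There are $K$ arms and slots $t=0,1,\dots$. Each arm's reward distribution on $[0,1]$ is drawn from its own prior, independently across arms. Given that distribution, the nominal rewards $X_{k,t}$ are i.i.d. with mean $u_k$. Let $u^*=\max_k u_k$. An *instance* is a choice of $K$ and the priors.

The load satisfies $L_t\ge0$ and is scaled so that $\mathbb E L_t=1$ for all $t$. This covers stationary loads, including periodic loads with a random phase. Load information is a filtration $(\mathcal G_t)$, independent of the arms, to which $L_t$ is adapted. It may contain forecasts or even the whole load path.

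A *load-aware* policy chooses $a_t$ from the history $\mathcal H_t$, which consists of $\mathcal G_t$ and the nominal rewards seen before slot $t$. A *load-blind* policy uses only those rewards. Both know the model and may randomize; we put the load-aware policy's seed in $\mathcal G_0$.

Fix $\gamma\in(0,1)$ and let $w_t=(1-\gamma)\gamma^t$. The *value* of a policy is
$$\mathbb E\sum_{t\ge0}w_tL_tX_{a_t,t}.$$
This is its expected actual reward over an independent geometric horizon, divided by the expected total load. Let $V$ and $G$ be the suprema of the value over load-aware and load-blind policies. The optimal regrets are
$$R_{\rm aware}=\mathbb Eu^*-V,\qquad R_{\rm blind}=\mathbb Eu^*-G.$$
For a fixed horizon $T$, we use the weights $1/T$ on $t<T$ and write $V_T$ and $G_T$.

## 3. Charges and the Lottery Instance

We first recall the load-blind solution. Let $\mathcal F_k(n)$ be generated by the first $n$ rewards of arm $k$. The posterior mean $m_k(n)=\mathbb E[u_k\mid\mathcal F_k(n)]$ is a martingale. The Gittins index and the *prevailing charge* are
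$$g_k(n)=\operatorname*{ess\,sup}_{\tau>n}\frac{\mathbb E[\sum_{i=n}^{\tau-1}\gamma^im_k(i)\mid\mathcal F_k(n)]}{\mathbb E[\sum_{i=n}^{\tau-1}\gamma^i\mid\mathcal F_k(n)]},\qquad \sigma_k(n)=\min_{i\le n}g_k(i),$$
where $\tau$ ranges over stopping times. Let $\lambda_t$ be the $(t+1)$-th largest of all the $\sigma_k(n)$, counted with multiplicity. We use the Gittins theorem in the following form (Mandelbaum, 1986; Weber, 1992): for independent arms with bounded rewards,
$$G=\mathbb E\Lambda,\qquad \Lambda=\sum_{t\ge0}w_t\lambda_t.\tag{1}$$

Fix an arm and $n$, and put $\underline g_j=\min_{n\le i\le n+j}g(i)$. Applying (1) to this arm alone, with its posterior as the prior, gives $m(n)=\mathbb E[\sum_jw_j\underline g_j\mid\mathcal F(n)]$. Since $\sigma(n+j)=\min\{\sigma(n),\underline g_j\}$, we have $m=c+U$, where
$$c(n)=\mathbb E\Big[\sum_jw_j\sigma(n+j)\,\Big|\,\mathcal F(n)\Big],\qquad U(n)=\mathbb E\Big[\sum_jw_j(\underline g_j-\sigma(n))^+\,\Big|\,\mathcal F(n)\Big].\tag{2}$$
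The *surplus* $U(n)$ is nonnegative. It is zero at $n=0$ and whenever the charge has just dropped, because then $\sigma(n)=g(n)$.

**The lottery instance.** Fix $s\in(0,1)$. A safe arm always pays $s$. Each of $N$ *tickets* has a constant unknown reward, which is 1 with probability
$$q=\frac{(1-\gamma)s}{1-\gamma s}$$
and 0 otherwise. A fresh ticket has index $q/(1-\gamma+\gamma q)=s$, so (1) gives $G=s$.

A *threshold policy* tries a fresh ticket when $L_t$ is below a threshold and otherwise pulls the safe arm. After finding a winning ticket, it keeps that ticket. We compute its value with unlimited tickets; with $N$ tickets the value differs by at most $\gamma^N$.

## 4. Regret Analysis

The difficulty is that a load-aware policy can store good arms and keep searching whenever the load is low. We control how quickly it can accumulate surplus. We give sketches here and complete proofs in the appendices.

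### 4.1 Reward Ratio under General Load

Define
$$\tilde M_t=\sum_{j\ge0}w_jL_{t+j},\qquad M_t=\mathbb E[\tilde M_t\mid\mathcal G_t],\qquad \kappa=\sum_{t\ge0}w_t\,\mathbb E(L_t-M_t)^+.$$
Since $M_t\ge(1-\gamma)L_t$, we have $\kappa\le\gamma$. For the arm pulled in slot $t$, let $\sigma_t$ be its charge before the pull. Let $b_t$ be the conditional mean, given $\mathcal H_t$, of its value of $c$ after the pull.

**Lemma 1.** *Under every policy,*
$$\mathbb E[X_{a_t,t}\mid\mathcal G_\infty]\le\mathbb E\Big[b_t+(1-\gamma)\sum_{i\le t}(\sigma_i-b_i)\,\Big|\,\mathcal G_\infty\Big].$$

**Theorem 1.** *For every load process and load information as in Sec. 2, every instance satisfies*
$$V\le(1+\kappa)G,\qquad\text{that is,}\qquad R_{\rm aware}\ge R_{\rm blind}-\kappa G.$$
*For each such load, the supremum of $V/G$ over lottery instances equals $1+\kappa$.*

*Sketch of Proof:* Lemma 1 splits the value into a weighted sum of charges, worth at most $G$, and a timing term, worth at most $\kappa G$. The threshold $M_t$ matches the bound as $s\to0$. See Appendix A.

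*Remark 1:* For stationary load with $\mathbb E[L_{t+1}-1\mid\mathcal G_t]=\varphi(L_t-1)$,
$$\kappa=\frac{\gamma(1-\varphi)}{1-\gamma\varphi}\,\mathbb E(L_0-1)^+.$$
This includes i.i.d. load ($\varphi=0$) and square wave load ($\varphi=-1$). In general, $\kappa=0$ exactly when $L_t=M_t$ for all $t$. Since $M_t=(1-\gamma)L_t+\gamma\mathbb E[M_{t+1}\mid\mathcal G_t]$, *the load is useless on every instance if and only if it is a martingale*. Large price fluctuations alone therefore do not create an opportunity.

*Remark 2:* Independence is essential. With correlated arms, $V/G$ is unbounded (Appendix A.3).

### 4.2 Tight Regret Lower Bound

The ratio in Theorem 1 is approached when rewards are small. We now treat every value of $G$. Write $\mathbb E_t$ for expectation given $\mathcal H_t$ and $\mathcal G_\infty$, and $m_t$ for the posterior mean of the arm pulled in slot $t$.

**Lemma 2.** *Suppose $G<1$. Under every policy, there are variables $0\le D_t\le\Pi_t\le1$, determined by the pulls and rewards before slot $t$, with $(D_0,\Pi_0)=(1-G,1)$ and*
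$$(D_t,\Pi_t)=\gamma\,\mathbb E_t(D_{t+1},\Pi_{t+1})+(1-\gamma)(d_t,p_t).\tag{3}$$
*Here $p_t\ge0$ and, with $r_t=D_t/\Pi_t$ and $0/0=0$,*
$$0\le d_t\le r_tp_t,\qquad d_t\le\frac{D_t}{1-\gamma+\gamma r_t},\qquad 1-m_t\ge\max\{D_t,d_t\}.\tag{4}$$

*Sketch of Proof:* We convert each arm's surplus into a probability that the arm is perfect, and let $\Pi_t$ be the probability that no arm is. The inequalities say that no pull makes faster progress than a lottery ticket with $s=1-r_t$. See Appendix B.1.

For i.i.d. load distributed as $L$ and $r\in[0,1]$, let $z(r)\in[0,1]$ solve
$$(1-\gamma+\gamma r)\,\mathbb E(L-z)^+=\mathbb E(z-L)^+.\tag{5}$$
The difference of the two sides is strictly decreasing in $z$, positive at 0 and nonpositive at 1, so the root is unique. Put $h(r)=rz(r)$, and let $\check h$ be its greatest convex minorant on $[0,1]$.

Call $L$ *regular* if $\mathbb E(z-L)^+$ is log-concave on the part of $[0,1]$ where it is positive. For binary-valued load this function is linear there. Loads with log-concave densities are also regular, since integration preserves log-concavity.

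**Theorem 2.** *(a) Under any load, every policy satisfies*
$$1-\mathbb E[X_{a_t,t}\mid\mathcal G_\infty]\ge(1-G)\Big(\frac{1-G}{1-\gamma G}\Big)^t.$$
*Consequently, $R_{\rm aware}\ge R_{\rm blind}-\gamma G(1-G)$.*

*(b) If the load is i.i.d. and $L_t$ is independent of $\mathcal G_{t-1}$, then*
$$1-V\ge\check h(1-G).$$
*If $L$ is regular, then $\check h=h$, and lottery instances approach equality at every $G\in(0,1)$.*

*Sketch of Proof:* We use $\Pi_t\check h(D_t/\Pi_t)$ as a potential for the remaining loss. Equation (5) balances the gain in low-load slots against the loss in high-load slots. See Appendix B.2.

**Corollary 1.** *In case (b), let the load be binary-valued, with low value $\ell<1$ taken with probability $\rho$. Then*
$$R_{\rm blind}-R_{\rm aware}\le\frac{(1-\ell)\gamma\rho\,G(1-G)}{1-\gamma(1-\rho)G}\le\frac{(1-\ell)\gamma\rho}{\big(1+\sqrt{1-\gamma+\gamma\rho}\,\big)^2},$$
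*and both bounds are best possible.*

*Remark 3:* The bounds extend to countably many arms, since $V$ and $G$ are limits of their finite-arm versions. If $u^*=1$ almost surely, the first bound with $\ell=0$ implies
$$R_{\rm aware}\ge\frac{R_{\rm blind}^2}{\rho+(1-\rho)R_{\rm blind}}.$$
Thus free exploration can at best square the normalized regret.

*Remark 4:* As $\gamma\to1$ and $r\to0$, the factor $z(r)$ tends to $\ell$, which is $\epsilon_0/\bar L$ in the notation of Wu et al. This is the factor by which their bound for AdaUCB improves on the corresponding bound for UCB. When $u^*=1$, Theorem 2 shows how much of that factor can survive once regret is a non-negligible share of the reward.

### 4.3 Reward Ratio under a Fixed Horizon

Formula (1) is unavailable for a fixed horizon. We instead split a policy into single-arm tests and run them in sequence, following Guha & Munagala (2013). The new step is the choice of order.

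**Lemma 3.** *Let $(A_k,Z_k)$, $k\le K$, be independent pairs of an event and a variable in $[0,1]$, with $Z_k=1$ on $A_k$. Suppose $\sum_k\mathbb P(A_k)=1$ and $\sum_k\mathbb E[Z_k;A_k^c]\le1/2$. Then there is an independent random order $\prec$ such that, for every $k$,*
$$\mathbb E\Big(1-\sum_{j\prec k}Z_j\Big)^+\ge\frac12.$$

**Theorem 3.** *For every load, instance and horizon, $V_T\le2G_T$. If every $L_t$ is distributed as $L$, then*
$$V_T\le\Big(1+\min_{c\ge0}\mathbb E|L-c|\Big)G_T.$$
*The constant 2 cannot be replaced by one below $(1+\sqrt5)/2$, even for i.i.d. binary-valued loads.*

*Sketch of Proof:* In expectation, the tests accept one arm and use at most half the horizon. By Lemma 3, each test starts with at least half the horizon left on average. See Appendix C.

## 5. Numerical Examples

The table evaluates our formulas for i.i.d. loads considered by Wu et al. The two middle columns are exact suprema over all instances, in the limit $\gamma\to1$, with savings rounded.

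| Load | Largest $V/G$ | Largest regret saving | Bound on $V_T/G_T$ |
|---|---|---|---|
| Binary, $\ell=0$, $\rho=0.5$ | $3/2$ | 0.172 | $2$ |
| Binary, $\ell=0$, $\rho=0.05$ | $21/20$ | 0.033 | $20/19$ |
| Uniform | $5/4$ | 0.090 | $3/2$ |
| Beta(2,2) | $19/16$ | 0.068 | $11/8$ |

For example, under Beta(2,2) load and a geometric horizon, no opportunistic algorithm beats the load-blind Gittins policy by more than 18.75% on any instance. Gains over suboptimal baselines such as UCB can be larger.

## 6. Conclusions and Future Work

For independent arms and a geometric horizon, the largest benefit of load-awareness is an explicit function of the load, and a safe arm with lottery tickets realizes it. Two questions remain: the exact constant for fixed horizons, and the exact regret saving for loads that are dependent or not regular.

## Appendices

We use two consequences of independence throughout. Under $\mathbb E_t$, each arm has its posterior law given its own observed rewards, just as it does given $\mathcal H_t$. Also, $\mathbb E[\tilde M_t\mid\mathcal H_t]=M_t$.

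## A. Reward Ratio under General Load

### A.1 Proof of Lemma 1

Let $S_t$ be the total surplus of all arms before slot $t$, so $S_0=0$. By (2), the arm about to be pulled has $c=(1-\gamma)\sigma_t+\gamma b_t$. Since $m=c+U$ is a martingale,
$$\mathbb E_t[S_{t+1}-S_t]=c-b_t=(1-\gamma)(\sigma_t-b_t).$$
For the same reason, $\mathbb E_tX_{a_t,t}$ equals $b_t$ plus that arm's expected surplus after the pull. This is at most $b_t+\mathbb E_tS_{t+1}$. Condition on $\mathcal G_\infty$ and sum the increments of $S$. ∎

### A.2 Proof of Theorem 1

**1) Upper bound.** Multiply Lemma 1 by $w_tL_t$ and sum. Because $(1-\gamma)\sum_{i\ge t}w_iL_i=w_t\tilde M_t$, the value of the policy is at most
$$\sum_tw_t\,\mathbb E[(L_t-\tilde M_t)b_t]+\mathbb E\sum_tw_t\tilde M_t\sigma_t.$$

In the first sum, $b_t$ is $\mathcal H_t$-measurable, so we may replace $\tilde M_t$ by $M_t$. Since $\sigma_k(n+1+j)\le\sigma_k(j)\le\lambda_j$, we have $0\le b_t\le\mathbb E[\Lambda\mid\mathcal H_t]$. The variable $\Lambda$ is independent of the load. Hence the first sum is at most $\sum_tw_t\mathbb E[(L_t-M_t)^+\Lambda]=\kappa G$.

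In the second sum, the weights $w_t\tilde M_t$ are nonnegative and nonincreasing. Also $\sum_{i\le t}\sigma_i\le\sum_{i\le t}\lambda_i$ for every $t$, because distinct pulls use distinct entries $\sigma_k(n)$. Summation by parts bounds this sum by $\mathbb E\sum_tw_t\tilde M_t\lambda_t=G$.

**2) Tightness.** Use the threshold $M_t$ in the lottery instance. Given the load information, no winner is found before slot $t$ with probability at least $(1-q)^t$. A safe pull earns $sw_tL_t$. A ticket, credited with all its later rewards, earns $q\gamma^t\tilde M_t\ge sw_t\tilde M_t$ in expectation. The value is therefore at least
$$s\sum_tw_t(1-q)^t\,\mathbb E\max\{L_t,M_t\}.$$
Now $\mathbb E\max\{L_t,M_t\}=1+\mathbb E(L_t-M_t)^+$ and $G=s$. Let $s\to0$, so that $q\to0$. ∎

### A.3 Correlated Arms

Take $\gamma=1/2$ and a uniform $\theta\in\{0,1\}^n$. Probe arm $i$ pays $2^{-n}\theta_i$. For each $y\in\{0,1\}^n$, a guess arm pays $\mathbf 1\{y=\theta\}$.

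Run a load-blind policy with every guess answered by 0. This agrees with the real run until the first correct guess. A guess made after $i$ guesses and $j$ probes is correct with conditional probability at most $2^{j-n}$, and the remaining weight is $2^{-i-j}$. Hence $G\le2^{-n}+\sum_{i\ge0}2^{-i-n}=3\cdot2^{-n}$.

Let the load be i.i.d., equal to 0 with probability $\rho$ and to $1/(1-\rho)$ otherwise. Probe new bits until the first positive load, and then guess. This earns at least $\sum_{t=0}^n2^{-t-1}\rho^t2^{t-n}$. As $\rho\to1$, the resulting lower bound on $V/G$ tends to $(n+1)/6$. ∎

## B. Tight Regret Lower Bound

### B.1 Proof of Lemma 2

The construction combines the product form of the Gittins value (Whittle, 1980) with the spreading of mass to endpoints used in prophet inequalities (Hill, 1983).

**1) One arm.** Fix an arm after $n$ pulls. Expectations in this step are conditional on $\mathcal F(n)$, and primes denote values after one more pull. We have $\sigma<1$, since $1-g(0)\ge(1-\gamma)(1-m(0))$ and $m(0)\le G<1$. For $x\in[0,1]$, define
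$$F(x)=\mathbb E\sum_jw_j\mathbf 1\{\sigma(n+j)\le x\},\qquad \pi=\frac U{1-\sigma},\qquad H(x)=F(x)-\pi\mathbf 1\{x\ge\sigma\}.$$
Then $H=1-\pi$ on $[\sigma,1]$, and $\int_0^1H=1-c-U=1-m$. By (2), $\pi\le\mathbb E\sum_jw_j\mathbf 1\{\underline g_j>\sigma\}$. This is at most 1, and at most $1-F(x)$ for $x<\sigma$. Thus $0\le H\le1-\pi$.

For $x<\sigma$ we have $H'(x)=F'(x)$: either $x<\sigma'$, or the charge has dropped and $\pi'=0$. Hence $H(x)=\gamma\mathbb EH'(x)$ for $x<\sigma$. On $[\sigma,1]$, both $H$ and $H'$ are constant. The martingale property gives $\int_0^1(H-\gamma\mathbb EH')=(1-\gamma)(1-m)$. Therefore
$$H(x)=\gamma\,\mathbb EH'(x)+(1-\gamma)\frac{1-m}{1-\sigma}\mathbf 1\{x\ge\sigma\}.\tag{6}$$
Take $x=1$ and use $\mathbb E(1-\pi')\ge\mathbb E\int_0^1H'=1-m$. This gives
$$\frac{1-m}{1-\sigma}\le\frac{1-\pi}{1-\gamma\sigma}.\tag{7}$$

**2) All arms.** Using the states before slot $t$, put
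$$\Pi_t=\prod_k(1-\pi_k),\qquad D_t=\int_0^1\prod_kH_k(x)\,dx\le\Pi_t.$$
Initially every $\pi_k$ is 0 and $H_k(x)=\mathbb E\gamma^{\#\{j:\,\sigma_k(j)>x\}}$. By independence, $\prod_kH_k(x)=\mathbb E\sum_tw_t\mathbf 1\{\lambda_t\le x\}$. So (1) gives $D_0=1-G$.

Let the pulled arm $a$ have charge $\sigma$ and mean $m$. Multiplying (6) by the other arms' factors gives (3), with
$$p_t=\frac{1-m}{1-\sigma}\prod_{k\ne a}(1-\pi_k),\qquad d_t=\frac{1-m}{1-\sigma}\int_\sigma^1\prod_{k\ne a}H_k.$$
Clearly $d_t\le1-m$ and $D_t\le\int_0^1H_a=1-m$. By (7), $p_t\le\Pi_t/(1-\gamma\sigma)$.

If $\Pi_t=0$, then $d_t=p_t=0$. Otherwise $d_t=p_t\theta$, where $\theta=\Pi_t^{-1}\int_\sigma^1\prod_kH_k\le\min\{r_t,1-\sigma\}$. Thus $d_t\le r_tp_t$, and
$$d_t\le\frac{\Pi_t\theta}{1-\gamma+\gamma\theta}\le\frac{\Pi_tr_t}{1-\gamma+\gamma r_t}.\qquad∎$$

### B.2 Proof of Theorem 2

We use two standard facts about perspectives. If $f$ is convex on $[0,1]$, then $\Pi f(D/\Pi)$ is convex and positively homogeneous on the cone $0\le D\le\Pi$, and hence subadditive. If $f(r)$ is a convex function of $1/r$, then $rf(r)$ is convex in $r$.

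**1) Part (a).** The case $G=1$ is trivial in both parts, so assume $G<1$. Let $\psi(r)=r/(1-\gamma+\gamma r)$. It is increasing, and each power $\psi^n$ is convex in $1/r$. So $J_n(D,\Pi)=D\,\psi(D/\Pi)^n$ is convex.

Let $(\bar D,\bar\Pi)=\mathbb E_t(D_{t+1},\Pi_{t+1})$. By (3) and (4), $\bar D\ge D_t\psi(r_t)$ and $\bar D\ge r_t\bar\Pi$. Jensen's inequality gives
$$\mathbb E_tJ_n(D_{t+1},\Pi_{t+1})\ge J_n(\bar D,\bar\Pi)\ge J_{n+1}(D_t,\Pi_t).$$
By induction, $\mathbb E[D_t\mid\mathcal G_\infty]\ge r\psi(r)^t$ with $r=1-G$. Since $1-m_t\ge D_t$, the first claim follows. Multiplying by $w_tL_t$ and summing gives $1-V\ge r(1-\gamma+\gamma r)=(1-G)(1-\gamma G)$, which is the second.

**2) The bound in (b).** Put $\Psi_t=\Pi_t\check h(r_t)$ and $z_t=z(r_t)$. Convexity and $\check h(0)=0$ give $\check h(\theta)\le\theta z_t$ for $\theta\le r_t$. Subadditivity, Jensen's inequality, (3) and $d_t\le r_tp_t$ then yield
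$$\Psi_t\le\gamma\,\mathbb E_t\Psi_{t+1}+(1-\gamma)z_td_t.$$
By (4),
$$L_t(1-m_t)-z_td_t\ge(L_t-z_t)\max\{D_t,d_t\}\ge D_t\Big[(L_t-z_t)^+-\frac{(z_t-L_t)^+}{1-\gamma+\gamma r_t}\Big].$$
The load $L_t$ is independent of $(D_t,\Pi_t)$, so the last expression has mean zero by (5). Hence
$$\mathbb E\Psi_t\le\gamma\,\mathbb E\Psi_{t+1}+(1-\gamma)\mathbb E[L_t(1-m_t)].$$
Since $\Psi_t$ is bounded, iteration shows that one minus the policy's value is at least $\Psi_0=\check h(1-G)$.

**3) Regular loads.** A constant load has $h(r)=r$. Otherwise, put $\phi(z)=(1-z)/\mathbb E(z-L)^+$ where the denominator is positive. Regularity makes $\phi$ a product of two nonnegative, decreasing, convex functions. So $\phi$ is convex and strictly decreasing, and so is its inverse. With $y=1/r$, equation (5) reads
$$\phi(z)=\frac{\gamma(y-1)}{(1-\gamma)y+\gamma}.$$
The right side is concave in $y$. Thus $z$ is convex in $y$, and $h$ is convex in $r$.

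**4) Tightness.** Take the lottery with $s=1-r$, so that $1-q=\psi(r)$, and use the threshold $z=z(r)$. One minus the value is the unique solution $J$ of
$$J=\mathbb E\big[\mathbf 1\{L\ge z\}\big((1-\gamma)rL+\gamma J\big)+\mathbf 1\{L<z\}\,\psi(r)\big((1-\gamma)L+\gamma J\big)\big].$$
At $J=rz$, the two branches differ from $J$ by $(1-\gamma)r(L-z)$ and $(1-\gamma)\psi(r)(L-z)$. These average to zero by (5). Hence $J=h(r)$. ∎

### B.3 Proof of Corollary 1

With $r=1-G$, equation (5) becomes $(1-z)(1-\gamma G)=\gamma G\rho(z-\ell)$. Solving it in $V-G\le(1-G)(1-z)$ gives the first bound. For $b=\gamma(1-\rho)$, the Cauchy–Schwarz inequality gives
$$\frac{1-bG}{G(1-G)}=\frac1G+\frac{1-b}{1-G}\ge(1+\sqrt{1-b})^2,$$
with equality at $G=1/(1+\sqrt{1-b})$. Tightness follows from Theorem 2(b). ∎

## C. Reward Ratio under a Fixed Horizon

### C.1 Proof of Lemma 3

Put $x_j=\mathbb P(A_j)$, and choose a probability vector $y$ with $\mathbb E[Z_j;A_j^c]\le y_j/2$. Let $f(S)=\mathbb E(1-\sum_{j\in S}Z_j)^+$. Restricting to the event that no $A_j$ with $j\in S$ occurs gives
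$$\prod_{i\in S}(1-x_i)\ \ge\ f(S)\ \ge\ \prod_{i\in S}(1-x_i)-\frac12\sum_{j\in S}y_j\prod_{i\in S\setminus j}(1-x_i).\tag{8}$$

**1) The order.** Give the indices independent uniform arrival times in $[0,1]$. Order 1 is the arrival order. Orders 2 and 3 modify it by moving one index to the end, drawn from $x$ and from $y$ respectively. We use the three orders with probabilities $3/10$, $1/2$ and $1/5$. Order 2 reaches all indices with equal probability, as in the fair contention resolution of Feige & Vondrák (2006).

Fix $k$. Let $W_i$ be the mean of $f$ at the set of predecessors of $k$ under order $i$, and let $W$ be the mixture. Put
$$Y=1-x_k,\qquad Q(u)=\prod_{i\ne k}(1-ux_i),\qquad P_j(u)=\prod_{i\ne j,k}(1-ux_i).$$
All integrals below are over $u\in[0,1]$, and primes are derivatives. Condition on the arrival time $u$ of $k$. Then (8) gives $W_1\le\alpha_1$ and $W_i\ge\alpha_i-\frac12\sum_{j\ne k}y_j\beta_{ij}$ for $i=1,2$, where
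$$\alpha_1=\int Q,\qquad \alpha_2=x_kQ(1)-\int Q'=1-YQ(1),$$
$$\beta_{1j}=\int uP_j,\qquad \beta_{2j}=x_kP_j(1)-\int uP_j'=\int P_j-YP_j(1).$$

For order 3, note that $f(S)-f(S\cup\{j\})\ge x_jf(S)$ for $j\notin S$, and that $\sum_i\mathbb EZ_i\le3/2$. So moving $j\ne k$ to the end gains at least $x_j\int u(1-3u/2)^+=2x_j/27$. Hence
$$W_3\ge(1-y_k)W_1+\tfrac2{27}\sum_{j\ne k}y_jx_j.$$
It follows that $W\ge\frac12(W_1+W_2)-\frac15y_k\alpha_1+\frac2{135}\sum_{j\ne k}y_jx_j$. Using $\sum_jy_j=1$ and $Q=(1-ux_j)P_j$, we obtain
$$W-\frac12\ge y_k\Big[\frac3{10}\int Q-\frac Y2Q(1)\Big]+\frac14\sum_{j\ne k}y_j\Big[\Phi_j+\frac8{135}x_j\Big],$$
where
$$\Phi_j=\int(1-u-2ux_j)P_j-Y(1-2x_j)P_j(1).$$
It remains to show that each bracket is nonnegative.

**2) The first bracket.** Since $-Q'\ge YQ$, we have $Q(u)\ge Q(1)e^{(1-u)Y}$. Thus
$$\int Q\ge Q(1)\big(1+Y/2+Y^2/6\big)\ge\tfrac53YQ(1),$$
where the last step is $(1-Y)(6-Y)\ge0$.

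**3) The other brackets.** Write $P=P_j$, $\xi=x_j$ and $v=Y-\xi$. Then $vP\le-P'\le v$ and $1-v\le P(1)\le e^{-v}$. Integration by parts gives
$$\Phi_j=\int u(1-u)(-P')+(1-2\xi)\Big[\int uP-YP(1)\Big].\tag{9}$$

*Case 1: $\xi>1/2$.* Here $P(1)\ge1/2$, so
$$\int uP=\tfrac12P(1)+\tfrac12\int u^2(-P')\le\tfrac12P(1)+\tfrac v6\le(\xi+v)P(1).$$
Therefore $\Phi_j\ge0$.

*Case 2: $\xi\le1/2$.* Insert $-P'\ge vP$ and $P(u)\ge P(1)e^{(1-u)v}$ in (9). Both are equalities for the exponential function, so
$$\Phi_j\ge P(1)\big[I_1(v)-2\xi I_2(v)-(v+\xi)(1-2\xi)\big],$$
where $I_1(v)=\int ue^{uv}$ and $I_2(v)=\int(1-u)e^{uv}$. Put $a=e-\frac52$ and $\delta=1-v\ge\xi$. Then
$$I_1(v)\ge1-(\tfrac12+a)\delta+a\delta^2,\qquad I_2(v)\le\tfrac12+a-a\delta.$$
The quadratic matches $I_1(0)$, $I_1(1)$ and $I_1'(1)$, and its interpolation remainder $I_1'''(\zeta)v(1-v)^2/6$ is nonnegative. The second bound is the chord of the convex function $I_2$. Substituting, the factor multiplying $P(1)$ is at least
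$$\tfrac12(\delta-2\xi)^2+v\big[(\tfrac12-a)\delta-2a\xi\big]\ge-(3e-8)v\xi.$$
Finally, $vP(1)\le ve^{-v}\le1/e$. So $\Phi_j\ge-(3-8/e)\xi$, and $3-8/e<0.057<8/135$. ∎

### C.2 Proof of Theorem 3

**1) The factor two.** Fix a load-aware policy and consider the following experiment. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw the load information from its law reweighted by $L_\tau$, which is a probability law because $\mathbb EL_t=1$. Run the policy for $\tau$ slots and *accept* the arm $a_\tau$. The mean of $u_{a_\tau}$ equals the policy's value.

The *test* of arm $k$ runs this experiment with real pulls of arm $k$. It simulates $\tau$, the load information and all other arms with fresh randomness. Let $N_k$ be its number of real pulls, and let $A_k$ be the event that it accepts $k$. Different tests are independent, and
$$\sum_k\mathbb P(A_k)=1,\qquad\sum_k\mathbb EN_k=\mathbb E\tau\le T/2,\qquad\sum_k\mathbb E[u_k;A_k]=\text{the policy's value}.$$

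Set $Z_k=1$ on $A_k$ and $Z_k=N_k/T$ otherwise. A load-blind policy runs the tests in the order of Lemma 3 and keeps the first arm that passes its own test. If none passes, it plays arbitrarily.

If $A_k$ occurs and no predecessor passes, arm $k$ is pulled in every slot from the start of its test to the horizon. This holds even when the horizon interrupts the test. By independence, the load-blind value is at least
$$\sum_k\mathbb E[u_k;A_k]\;\mathbb E\Big(1-\sum_{j\prec k}Z_j\Big)^+\ge\frac12\sum_k\mathbb E[u_k;A_k].$$

**2) Dependence on the load.** For $c\ge0$, use $L_t\le c+(L_t-c)^+$. The first term contributes at most $cG_T$, since a load-blind policy can simulate the load information. The second contributes at most $2\,\mathbb E(L-c)^+G_T$, by step 1 applied to $(L_t-c)^+$ after rescaling. Finally, $c+2\,\mathbb E(L-c)^+=1+\mathbb E|L-c|$.

**3) The example.** Use the load of Appendix A.3. Take $T$ tickets with $q=T^{-2}$ and a safe arm with $s=\beta qT$, where $\beta\in(0,1)$. Crediting each fresh ticket with all its future rewards gives, as $T\to\infty$,
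$$G_T\le\frac1T\sum_{t<T}\max\{s,q(T-t)\}=qT\Big(\frac{1+\beta^2}2+o(1)\Big).$$
The threshold policy that tries tickets only under zero load gives
$$V_T\ge\frac{(1-q)^T}T\sum_{t<T}\big(s+\rho q(T-t-1)\big)=qT\Big(\beta+\frac\rho2+o(1)\Big).$$
Let $T\to\infty$ and then $\rho\to1$. The ratio of these bounds tends to $(2\beta+1)/(1+\beta^2)$, which equals $(1+\sqrt5)/2$ at $\beta=(\sqrt5-1)/2$. ∎
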